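# A Dichotomy for Distribution-Free Learning of Weighted Automata with a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a weighted automaton from labeled strings drawn from an arbitrary distribution is cryptographically hard in the worst case. We ask which conditions on the weights remove this obstacle. We answer the question for every condition that confines the $n\times n$ transition matrices to a fixed open set $S$, assuming that the labels come from the automaton and have a margin. Suppose that every product of matrices from $S$ has a simple, strictly dominant eigenvalue. Then automata with transitions in any fixed compact subset of $S$ are learnable in polynomial time, even if the transitions depend on the position. This holds for their values over a fixed alphabet, and for their signs over any alphabet at constant margin. For every other $S$, weakly predicting the sign is as hard as learning Boolean formulas, already for $n=2$. We also prove hardness for typical automata over two letters. A polynomial-time distribution-free learner that succeeds on a constant fraction of Gaussian automata, given labels rounded to a prescribed polynomial number of bits, would learn all Boolean formulas.

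## 1 Introduction

A weighted automaton assigns a number to a string by multiplying one matrix per symbol. Hidden Markov models, linear-chain scoring functions, tensor trains and linear recurrent networks all have this form. Weighted automata can be learned efficiently with queries [8]. This paper concerns the passive problem, where the labeled strings come from a distribution that the learner neither knows nor controls.

When the target is itself the distribution generating the data, hardness comes from degenerate instances. Hidden Markov models can encode noisy parities [22], but a lower bound on certain singular values makes them learnable by a spectral method [22, 19]. Balle and Mohri [4] extended that method to general weighted automata and arbitrary distributions by first completing a Hankel matrix. Their generalization bound, like the later bounds of [5], controls the difference between training and test error. It does not say when a small training error can be reached efficiently. They point out that the cryptographic lower bound of Kearns and Valiant [20] applies, and suggest that an adversary may be able to fit a hard distribution to a given target.

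That lower bound, and its extension to the uniform distribution [16], use carefully designed deterministic automata. Such automata form a null set among weighted automata, so one could hope that a non-degeneracy condition again restores tractability. For random deterministic automata, a statistical-query lower bound is known under target-dependent distributions [2], and a polynomial-time algorithm was recently given for the uniform distribution [14]. Random neural networks are hard to learn under suitable distributions of real inputs [15]. None of these results says which real transition matrices can be learned from discrete strings.

We give a criterion. Fix an open set $S$ of $n\times n$ matrices, that is, a condition on transitions that survives small perturbations. Assume a margin, meaning that labels are not much smaller than the norm of the matrix product that produces them. If all products of matrices from $S$ have a simple, strictly dominant eigenvalue, a completion algorithm learns the automata over any compact subset of $S$. Its running time is polynomial for values over a fixed alphabet, and for signs over any alphabet at constant margin. If a single product fails the test, prediction is as hard as learning Boolean formulas (Theorem 1).

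We then consider typical automata, with two letters, $n$ states and independent Gaussian weights. With probability $1-o(1)$, such an automaton can be made to evaluate any formula of logarithmic depth on bits hidden in its own weights, through the choice of input string alone. This gives a reduction from worst-case learning of formulas to average-case learning of weighted automata (Theorem 5). The hard distribution depends on the target, as the PAC model allows, and the labels are rounded to a polynomial number of bits fixed in advance. In this model, unless formulas are learnable, no condition met by a constant fraction of Gaussian automata can play the role that singular values play for hidden Markov models.

Several ingredients come from elsewhere. The link between robust eigenvalue gaps and domination goes back to Mañé [21], and is developed for sets of matrices in [10, 3]. Prediction from short windows is studied in [25]. Treating magnitudes by logarithms and signs by Gaussian elimination is standard in rank-one completion [18]. Our programs follow Barrington [7], and related width-two constructions appear in [1, 12]. Our compiler adapts the Solovay–Kitaev algorithm [17] and its inverse-free version [11] to real matrices. The contributions are the two learning theorems and the simulation inside a random automaton.

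Section 2 fixes notation and Section 3 describes the algorithm. Section 4 presents the dichotomy and Section 5 treats Gaussian automata. Complete proofs are in the appendices.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms and $\sigma_i(M)$ for the $i$th singular value. Eigenvalues $\lambda_i(M)$ are listed with multiplicity by decreasing modulus. The planar rotation by $\theta$ is $R_\theta$, and we set $J=R_{\pi/2}$ and $Z=\mathrm{diag}(1,-1)$. Let $\Gamma$ be the group of real $2\times2$ matrices with determinant $\pm1$. Every $g\in\Gamma$ satisfies $\|g^{-1}\|=\|g\|$. A *subproduct* of $M_1\cdots M_T$ is a product of consecutive factors, possibly empty.

### 2.1 Automata and Margins

Let $\Sigma$ be an alphabet of size $k\ge2$. A *layered automaton* of width $n$ and length $L$ consists of nonzero vectors $\alpha,\beta\in\mathbb R^n$ and matrices $A_{t,a}\in\mathbb R^{n\times n}$ for $t\le L$ and $a\in\Sigma$. On a string of length at most $L$ it computes
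$$f(x)=\alpha^\top A_x\beta,\qquad A_x=A_{1,x_1}\cdots A_{|x|,x_{|x|}} .$$
It is an $n$-state *weighted finite automaton* (WFA) if $A_{t,a}=A_a$ for all $t$. It is *over* $\mathcal K$ if all its matrices lie in $\mathcal K$. When $n$ is fixed, the number of unknown matrices grows with $kL$ for layered automata and with $k$ for WFAs.

Strings are drawn independently from an unknown distribution $\mathcal D$ on $\Sigma^{\le L}$. The dichotomy uses one assumption, with a parameter $\gamma\in(0,1]$ called the *margin*.

**Assumption 1** *Every $x$ in the support of $\mathcal D$ satisfies $|f(x)|\ge\gamma\|\alpha\|\|A_x\|\|\beta\|$.*

The assumption excludes labels produced by severe cancellation. It requires no independence or mixing from $\mathcal D$. If all weights lie in a fixed compact interval of positive numbers, it holds for every string with a constant $\gamma$.

### 2.2 Hardness of Learning

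An algorithm performs *weak prediction* if, for every admissible target and distribution, it returns with probability at least $2/3$ a hypothesis that agrees with $\operatorname{sign}f$ with probability at least $1/2+1/\mathrm{poly}(n,k,L)$. Any efficiently computable hypothesis is allowed.

A problem is *formula-hard* if solving it in time $\mathrm{poly}(n,k,L)$ would give a polynomial-time PAC learner for Boolean formulas. Such a learner would invert RSA, factor Blum integers and decide quadratic residuosity [20]. Our formulas use NOT gates and binary AND gates.

### 2.3 Proximal and Dominated Sets

A matrix $M$ is *proximal* if $|\lambda_1(M)|>|\lambda_2(M)|$. A set of matrices is *proximal* if all nonempty products of its elements are proximal.

A set $\mathcal K$ of nonzero matrices is *dominated* if there are constants $C$ and $c,\tau\in(0,1)$ such that
$$\sigma_2(M)\le C\tau^{\ell}\sigma_1(M),\qquad \|MM'\|\ge c\|M\|\|M'\| \tag{1}$$
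whenever $M$ is a product of $\ell$ elements of $\mathcal K$ and $M'$ is any product of elements of $\mathcal K$.

#### 2.3.1 Examples

The matrices with positive entries form an open proximal set, by Perron's theorem. A sufficiently small ball around a proximal matrix is also proximal, since up to sign its elements strictly preserve a common cone. A union of two such balls is proximal if their centers are $M$ and $-M$, so proximal sets allow automata that compute parities. In contrast, no neighborhood of the identity is proximal, and neither is any norm ball $\{\|M\|<r\}$.

## 3 The Local Rank-One Completion Algorithm

Over a dominated set, the product along a long block of symbols is nearly of rank one. Hence the Hankel matrix is nearly of rank one once the block next to the cut is fixed. The algorithm LRC fits all these rank-one pieces at once.

Fix a window length $w$. A string with $|x|\ge 2w$ is cut into $q=\lfloor |x|/w\rfloor$ blocks $x^{(1)},\dots,x^{(q)}$. All blocks have length $w$ except the last, which absorbs the remainder. Let $\chi(x)\in\{0,1\}^d$ have ones exactly at the coordinates named
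$$\big(|x|,\ i,\ x^{(i)}x^{(i+1)}\big),\qquad 1\le i<q .$$
Each shorter string gets one coordinate of its own. Thus $d\le 2L^2k^{3w}$.

Given examples $(x_1,y_1),\dots,(x_m,y_m)$ and an accuracy $\varepsilon$, LRC works in two stages.

1. By Gaussian elimination, find $\hat\psi\in\mathbb F_2^d$ with $(-1)^{\hat\psi\cdot\chi(x_i)}=\operatorname{sign}y_i$ for all $i$.
2. By linear programming, find $\hat\varphi\in\mathbb R^d$ with $\big|\hat\varphi\cdot\chi(x_i)-\ln|y_i|\big|\le\varepsilon/4$ for all $i$.

The output is
$$h(x)=(-1)^{\hat\psi\cdot\chi(x)}\exp\big(\hat\varphi\cdot\chi(x)\big),$$
which is computed by a WFA with $\mathrm{poly}(L,k^w)$ states. If only signs are wanted, the second stage is omitted.

## 4 The Dichotomy

**Theorem 1** *Fix $n\ge2$ and a nonempty open set $S\subseteq\mathbb R^{n\times n}$.*

*(a) Suppose that $S$ is proximal. Let $\mathcal K\subset S$ be compact and let $\varepsilon,\delta\in(0,1/2)$. For every layered automaton over $\mathcal K$ and every $\mathcal D$ satisfying Assumption 1, LRC with suitable $w$ and $m$ returns, with probability at least $1-\delta$, a function $h$ such that*
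$$\mathbb P_{x\sim\mathcal D}\big[\,|h(x)-f(x)|>\varepsilon|f(x)|\,\big]\le\varepsilon .$$
*It runs in time $k^{O(\log (L/(\varepsilon\gamma)))}\mathrm{poly}(\log(1/\delta))$ and tolerates relative label errors up to $\varepsilon/16$. From sign labels alone, it learns $\operatorname{sign}f$ to error $\varepsilon$ in time $k^{O(\log(2/\gamma))}\mathrm{poly}(L,1/\varepsilon,\log(1/\delta))$. The implied constants depend only on $\mathcal K$.*

*(b) Suppose that $S$ is not proximal. There are a finite set $\mathcal K\subset S$, vectors $\alpha,\beta$ and a constant $\gamma>0$ for which weak prediction under Assumption 1 is formula-hard in each of the following settings:*

- *(i) layered automata over $\mathcal K$ with two letters, given exact labels;*
- *(ii) $n$-state WFAs over $\mathcal K$ with a growing alphabet, given exact labels;*
- *(iii) $n$-state WFAs whose $k$ matrices are drawn independently from any fixed positive continuous density on $S$, given sign labels, even if for each large $k$ the learner need only succeed on a set of automata of constant probability.*

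Part (a) rests on two lemmas. The first turns the qualitative criterion into uniform estimates. The second shows that these estimates make $f$ a product of local factors.

**Lemma 2** *Let $S$ be open, and suppose that all products of invertible elements of $S$ are proximal. Then every compact $\mathcal K\subset S$ is dominated, and $S$ is proximal.*

**Lemma 3** *Let $\mathcal K$ be dominated and $\eta\in(0,1/2]$. There is $w=O(\log(1/(\eta\gamma)))$ with the following property. For every layered automaton over $\mathcal K$, there are $\psi\in\mathbb F_2^d$ and $\varphi\in\mathbb R^d$ such that every string of margin $\gamma$ satisfies*
$$\operatorname{sign}f(x)=(-1)^{\psi\cdot\chi(x)},\qquad \big|\ln|f(x)|-\varphi\cdot\chi(x)\big|\le\eta L .$$

The identity for the sign is exact. This matters because Gaussian elimination does not tolerate errors.

For part (b), we use one non-proximal product to find a plane on which products from $S$ realize all of $SL_2(\mathbb R)$, up to scale. This group can evaluate formulas. A *program* is a formal product whose factors are constants in $SL_2(\mathbb R)$ or symbols $J^{\pm y_i}$, where the $y_i$ are Boolean variables.

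**Lemma 4** *There are a constant $C$ and a finite set $\mathcal F\subset SL_2(\mathbb R)$ such that every formula $\Phi$ of depth $D$ has a program with constants in $\mathcal F$ and value $J^{\Phi(y)}$. Its length and the norms of its subproducts are at most $C^{D+1}$, and it can be constructed in time $2^{O(D)}$ times a polynomial in the size of $\Phi$.*

## 5 Gaussian Automata

A *Gaussian WFA* has $n$ states and alphabet $\{a,b\}$, and all entries of $\alpha,\beta,A_a,A_b$ are independent $N(0,1/n)$. Throughout this section $n\to\infty$.

**Theorem 5** *Fix a polynomial $p$ and a constant $\pi_0>0$. Suppose that an algorithm running in time $\mathrm{poly}(n,L)$ receives labels rounded to $p(n)$ significant bits. Suppose that, for all large $n$, there is a set of WFAs of Gaussian probability at least $\pi_0$ on which it performs weak prediction, for every $L$ and every distribution on $\{a,b\}^L$. Then Boolean formulas are PAC learnable in polynomial time.*

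In Theorem 1(b)(iii), a large alphabet supplies approximations to the matrices we need. Here there are only two matrices, and everything must be built from words in them. We first show that a long run of the letter $a$ projects onto a plane, on which $a$ acts as a rotation.

**Lemma 6** *With probability $1-o(1)$ there are $r\in[1,2]$, a rotation $R$ and matrices $U,V\in\mathbb R^{n\times2}$, all determined by $A_a$, such that:*

1. *$V^\top U=I$, $A_aU=rUR$, $V^\top A_a=rRV^\top$, $\|U\|\le1$ and $\|V\|\le2n^4$;*
2. *$\|(A_a/r)^t-UR^tV^\top\|\le n^4(1-n^{-7})^t$ for all $t\ge0$;*
3. *the powers $R^t$ with $0\le t\le n^{41}$ are $n^{-16}$-dense among rotations.*

Runs of $b$ supply further maps of this plane. Write the polar decompositions $U=Q_UC_U$ and $V=Q_VC_V$, where $Q_U$ and $Q_V$ have orthonormal columns. Put
$$\kappa=\lfloor n^{1/10}\rfloor,\qquad G_j=\sqrt n\,Q_V^\top A_b^{\,j}Q_U\quad(1\le j\le2\kappa).$$

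**Lemma 7** *Uniformly over fixed $Q_U,Q_V$, the tuple $(G_1,\dots,G_{2\kappa})$ is within total variation distance $o(1)$ of a tuple of independent standard Gaussian $2\times2$ matrices.*

The rotation and one suitable matrix approximate all of $\Gamma$ very accurately. Strings have no inverse letters, so only positive products are allowed.

**Lemma 8** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $H\in\Gamma$ satisfy $\det H=-1$ and $2\le\|H\|\le\Lambda$. Let $R$ be a rotation whose powers up to $T_0$ are $\varepsilon_0/(3\Lambda^3)$-dense among rotations. Given $g\in\Gamma$ and $\varepsilon\in(0,1/2)$, one can find a product of copies of $R$ and $H$ within $\varepsilon$ of $g$. The running time, the length and the norms of all subproducts are $\mathrm{poly}(T_0,\Lambda,\|g\|,\log(1/\varepsilon))$.*

Define the *hidden bits* of the automaton by $s_i=1$ if $\det G_{\kappa+i}<0$ and $s_i=0$ otherwise, for $i\le\kappa$. Define its *public part* as
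$$\omega=\big(\alpha,\ \beta,\ A_a,\ G_1,\dots,G_\kappa,\ Z^{s_1}G_{\kappa+1},\dots,Z^{s_\kappa}G_{2\kappa}\big).$$
By Lemma 7, $s$ is nearly uniform and nearly independent of $\omega$. Nevertheless, $\omega$ is enough to write strings that compute with $s$.

**Lemma 9** *For every constant $D$ there are a constant $c$ and a polynomial-time algorithm such that the following holds with probability $1-o(1)$ over the Gaussian WFA. Given only $\omega$, an integer $p\le n^D$ and a formula $\Phi(y,z)$ of depth at most $D\log n$ with $y\in\{0,1\}^\kappa$, the algorithm produces a number $\nu>0$ and a polynomial-time map $z\mapsto x(z)$ into strings of one common length at most $n^c$, such that*
$$\big|f(x(z))-(-1)^{\Phi(s,z)}\nu\big|\le2^{-p}\nu\qquad\text{for all }z.$$
*The map and the ratio $\nu/\|\alpha\|$ depend on $\alpha$ only through $\alpha/\|\alpha\|$. Changing every weight by at most $n^{-c}$ changes each $f(x(z))$ by at most $\nu/n$.*

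Thus the hard labels all have essentially the same magnitude, and their signs are not exponentially sensitive to the weights.

## 6 Conclusion

For open classes of transition matrices and labels with a margin, one spectral test separates efficient distribution-free learning from the hardness of learning formulas. On the easy side the automata are, up to small relative error, products of local factors. Gaussian automata over two letters are hard when the labels are rounded.

Three questions remain open. The first is to classify open sets without Assumption 1. The second is whether Theorem 5 holds with unrounded labels. The third is whether its hard distribution can be chosen independently of the target.

## A Perturbation, Probability and Learning Tools

**Lemma 10** *Suppose that all subproducts of $M_1\cdots M_T$ have norm at most $\Lambda$, and that each factor is changed by at most $\varepsilon\le1/(T\Lambda)$. Then each subproduct changes by at most $2T\Lambda^2\varepsilon$.*

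*Proof.* Expanding in the perturbations bounds the change by $\sum_{i\ge1}\binom Ti\varepsilon^i\Lambda^{i+1}\le\Lambda(e^{T\Lambda\varepsilon}-1)$. $\square$

**Lemma 11 ([23, Theorems 1.1–1.3], [6, Theorem 1.7])** *Let $M$ be an $n\times n$ matrix with independent $N(0,1/n)$ entries. With probability $1-o(1)$, its eigenvalues of largest modulus are not real, that modulus lies in $[1,1+n^{-1/3}]$, and $M$ is diagonalized by a complex matrix of condition number at most $n^4$.*

**Lemma 12 ([13])** *Let $P$ be a nonzero homogeneous polynomial of degree $D$ on $\mathbb R^N$, and let $x$ be a centered isotropic Gaussian vector. Then $x$ lies within distance $\delta\|x\|$ of the zero set of $P$ with probability $O(DN\delta)$.*

We also use three standard facts.

- **Consistency [9].** Consider a family of sets of VC dimension $O(d)$ and a sample of size $m=O((d\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$. With probability at least $1-\delta$, every member that misses the sample has probability at most $\varepsilon$.
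- **Boosting [24].** A polynomial-time distribution-free weak learner yields a polynomial-time PAC learner. Constant success probability suffices, by repetition and validation.
- **Universal formulas.** For each $u$ one can construct in polynomial time a formula $\mathcal U(y,z)$ of depth $O(\log u)$ such that every formula $F(z)$ of size at most $u$ in $u$ variables equals $\mathcal U(K,z)$ for some bit string $K$. Indeed, $F$ can be balanced [26], and $y$ can select the gates and leaves of a complete binary tree.

## B Proof of Theorem 1

*Proof of Lemma 2.* We have $0\notin S$, since otherwise $S$ would contain a nonzero multiple of $I$. Let $\mathcal K'$ be the set of invertible matrices in a compact neighborhood of $\mathcal K$ inside $S$. Its closure contains $\mathcal K$, so it suffices to prove (1) for $\mathcal K'$. Choose $\delta\in(0,1/4)$ so that $MP\in S$ whenever $M\in\mathcal K'$ and $\|P-I\|\le3\delta$. All products of such matrices $MP$ are proximal.

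*Eigenvalues.* Let $M=M_1\cdots M_\ell$, where each $M_i$ is an element of $\mathcal K'$ multiplied on the right by a matrix within $\delta$ of $I$. Let $y_0$ be a leading left eigenvector of $M$. Set
$$y_i^\top=y_{i-1}^\top M_i,\qquad P_i=I-t\,y_iy_i^\top/\|y_i\|^2,\qquad 0\le t\le\delta .$$
Acting on row vectors, $M_1P_1\cdots M_\ell P_\ell$ multiplies $y_0^\top$ by $(1-t)^\ell\lambda_1(M)$. It induces the same map as $M$ on the quotient by $y_0^\top$, so its other eigenvalues are unchanged. It is proximal for every $t$, so $(1-t)^\ell|\lambda_1(M)|$ never equals $|\lambda_2(M)|$. Therefore
$$|\lambda_2(M)|\le(1-\delta)^\ell|\lambda_1(M)|. \tag{2}$$

*Singular values.* The function $Y\mapsto\max_{\|P-I\|\le\delta}|\operatorname{tr}(Y\cdot\wedge^2P)|$ is a norm on the endomorphisms of $\wedge^2\mathbb R^n$. Indeed, if it vanishes, the trace vanishes identically as a polynomial in $P$. Every matrix unit has the form $\wedge^2P$, so $Y=0$.

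By equivalence of norms, there is $c_1>0$ such that, for every product $M$ of $\ell$ elements of $\mathcal K'$, some $P$ within $\delta$ of $I$ satisfies
$$c_1\sigma_1(M)\sigma_2(M)\le|\operatorname{tr}\wedge^2(MP)|\le n^2|\lambda_1(MP)\lambda_2(MP)|\le4n^2(1-\delta)^\ell\sigma_1(M)^2 .$$
The last step uses (2). This proves the first inequality of (1).

*Norms.* Suppose the second inequality fails for every $c$. Then there are products $M_i,M_i'$ with $M_i/\|M_i\|\to X$, $M_i'/\|M_i'\|\to Y$ and $XY=0$. Choose unit vectors $u,v$ with $Xv\ne0$ and $u^\top Y\ne0$. Choose $P$ within $\delta$ of $I$ with $\xi=u^\top YPXv\ne0$.

The matrices $M_i(I+tvu^\top)M_i'P$ are proximal for $|t|\le\delta$. Their leading eigenvalue is therefore real, nonzero and continuous in $t$, so its sign is constant. After division by $\|M_i\|\|M_i'\|$, they converge to the rank-one matrix $t(Xv)(u^\top YP)$, whose leading eigenvalue is $t\xi$. For large $i$ the signs at $t=\pm\delta$ differ, a contradiction.

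Finally, let $M$ be a product of $\ell$ elements of $S$. Apply (1) to the finite set of its factors and to the powers of $M$. Gelfand's formula gives $|\lambda_1|\ge c\|M\|>0$ and $|\lambda_1\lambda_2|\le\tau^\ell|\lambda_1|^2$. Thus $S$ is proximal. $\square$

*Proof of Lemma 3.* Short strings have their own coordinates, so assume $|x|\ge2w$. By rescaling, assume $\|\alpha\|=\|\beta\|=1$. Put $\mu=c\gamma/2$ and choose $w$ so that $\zeta=C\tau^w\le\eta\mu^2/16$.

Fix a singular value decomposition for every possible block product. By (1), the product along the $i$th block of $x$ is
$$M_i=\|M_i\|(u_iv_i^\top+E_i),$$
with unit vectors $u_i,v_i$ and $\|E_i\|\le\zeta$. Put $v_0=\alpha$ and $u_{q+1}=\beta$.

We claim that $|v_i^\top u_{i+1}|\ge\mu$ for $0\le i\le q$. For $0<i<q$, (1) gives $c\le|v_i^\top u_{i+1}|+3\zeta$. For $i=0$, the margin gives
$$c\gamma\|M_1\|\|M_2\cdots M_q\|\le|f(x)|\le\|M_1\|\big(|\alpha^\top u_1|+\zeta\big)\|M_2\cdots M_q\| .$$
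The case $i=q$ is symmetric, and the claim follows.

Next we show by induction that $\alpha^\top M_1\cdots M_i=b_i(v_i+e_i)^\top$ for a scalar $b_i$ and a vector with $\|e_i\|\le\eta\mu/4$. Start with $b_0=1$ and $e_0=0$. Given the statement for $i$, the claim yields
$$t_i:=(v_i+e_i)^\top u_{i+1}=(1+\epsilon_i)\,v_i^\top u_{i+1},\qquad|\epsilon_i|\le\eta/4 .$$
In particular $|t_i|\ge\mu/2$. Take $b_{i+1}=b_i\|M_{i+1}\|t_i$ and $e_{i+1}^\top=(v_i+e_i)^\top E_{i+1}/t_i$. Then $\|e_{i+1}\|\le4\zeta/\mu\le\eta\mu/4$, as required. Consequently
$$f(x)=b_qt_q=\prod_{i=1}^q\|M_i\|\ \prod_{i=0}^qv_i^\top u_{i+1}\ \prod_{i=0}^q(1+\epsilon_i).$$
The last product is positive, and its logarithm is at most $(q+1)\eta/2\le\eta L$ in absolute value. Every other factor is determined by a position and two consecutive blocks. Group these factors by coordinate of $\chi$. The signs and the logarithms of the absolute values of the groups define $\psi$ and $\varphi$. Coordinates whose group is zero never occur on strings of margin $\gamma$ and may be set arbitrarily. $\square$

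*Proof of Theorem 1(a).* Apply Lemmas 2 and 3 with $\eta=\varepsilon/(8L)$. A relative label error of $\varepsilon/16$ preserves the sign and changes the logarithm by at most $\varepsilon/8$. So both stages of LRC are feasible. For any solution, the sample misses the two sets
$$\{x:(-1)^{\hat\psi\cdot\chi(x)}\ne\operatorname{sign}f(x)\},\qquad\{x:|\hat\varphi\cdot\chi(x)-\ln|f(x)||>3\varepsilon/8\}.$$
There are at most $2^d$ sets of the first kind. Sets of the second kind are unions of two halfspaces in the variables $(\chi(x),\ln|f(x)|)$. Both families have VC dimension $O(d)$. By the consistency bound, with probability at least $1-\delta$ each set has probability at most $\varepsilon/2$. Outside them,
$$|h(x)/f(x)-1|\le e^{3\varepsilon/8}-1\le\varepsilon .$$
The running time follows from $d\le2L^2k^{3w}$. For signs alone, take $\eta=1/2$. $\square$

*Proof of Lemma 4.* A program is inverted by reversing it and inverting its factors. A variable is a program of length one. NOT is handled by $J^{1-u}=J\,(J^u)^{-1}$.

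For AND, let $\Delta=\mathrm{diag}(t,1/t)$ with $t>0$. Since $J\Delta J^{-1}=\Delta^{-1}$, all bits $u,v$ satisfy
$$J^u\,(\Delta J^v\Delta^{-1})\,J^{-u}\,(\Delta J^{-v}\Delta^{-1})=\Delta^{-4uv}. \tag{3}$$
Moreover,
$$J=H_1H_2,\qquad H_1=\begin{pmatrix}2&0\\3&1/2\end{pmatrix},\qquad H_2=\begin{pmatrix}0&-1/2\\2&3\end{pmatrix}.$$
Each $H_i$ has determinant $1$ and trace greater than $2$, so it is conjugate in $SL_2(\mathbb R)$ to some $\Delta^{-4}$. Thus $J^{uv}=H_1^{uv}H_2^{uv}$ is a product of eight subprograms and boundedly many fixed constants.

Completed subprograms have norm one. So the length and the largest norm of a prefix grow by at most a constant factor per level. Inversion preserves that largest norm, because the whole program evaluates to a rotation. Finally, a subproduct is the inverse of one prefix times another. $\square$

*Proof of Theorem 1(b).* By Lemma 2, some product $M$ of invertible elements of $S$ is not proximal. It has either a non-real eigenvalue of maximal modulus or two real ones, counted with multiplicity. In both cases $M^2$ has an invariant plane on which its two eigenvalues have maximal modulus and are conjugate or equal.

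Say $M^2$ is a product of $\ell$ elements of $S$. The set $S^\ell$ of all such products contains a neighborhood of $M^2$. Perturb $M^2$ on the invariant plane so that these two eigenvalues become $\rho e^{\pm i\phi}$. We can arrange that $\phi\in(0,\pi)$ is a rational multiple of $\pi$, and that $\rho$ is rational and exceeds all other moduli. This gives an interior point of $S^\ell$ of the form
$$\rho\,P(R_\phi\oplus N)P^{-1},$$
where $N$ has spectral radius less than one. The block $N$ is absent when $n=2$.

The set
$$\Omega=\{g\in SL_2(\mathbb R):\rho P(g\oplus N)P^{-1}\in S^\ell\}$$
is a neighborhood of $R_\phi$. Choose $j\ge1$ with $R_\phi^j=I$. Then $\Omega^j$ is a neighborhood of $I$. Its powers increase, and they exhaust the connected group $SL_2(\mathbb R)$. So a single power $\Omega^m$ contains $\mathcal F\cup\{I,J,J^{-1}\}$. For each $g$ in this finite set, fix a factorization of $\rho^mP(g\oplus N^m)P^{-1}$ into $m\ell$ elements of $S$. Let $\mathcal K$ consist of all these factors, and set
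$$\alpha^\top=(1,0,\dots,0)P^{-1},\qquad\beta=P(1,1,0,\dots,0)^\top .$$

*(i) and (ii).* Let $F=\mathcal U(K,\cdot)$ be an unknown formula of size at most $u$. Take the program for $\mathcal U$, of length $T=\mathrm{poly}(u)$, and substitute $y=K$. Give each factor a block of $m\ell$ positions. If the factor does not involve $z$, both letters carry its factorization. If it is $J^{\pm z_i}$, letter $0$ carries the factorization for $I$ and letter $1$ carries the one for $J^{\pm1}$.

Let $x(z)$ repeat $z_i$ on the blocks involving $z_i$, and equal $0$ elsewhere. This map does not depend on $K$, and
$$A_{x(z)}=\rho^{mT}P\big(J^{F(z)}\oplus N^{mT}\big)P^{-1},\qquad f(x(z))=(-1)^{F(z)}\rho^{mT}.$$
The margin is bounded below by a constant, since the powers of $N$ are bounded. Examples for $F$ thus translate into exactly labeled strings, and a weak predictor for $f$ gives one for $F$. Boosting proves (i). Treating each pair (position, letter) as a separate letter proves (ii).

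*(iii).* Divide all matrices by $\rho^{1/\ell}$. By Lemma 4, all subproducts along $x(z)$ then have norm $\mathrm{poly}(u)$. By Lemma 10 there is $\delta=1/\mathrm{poly}(u)$ such that changing each matrix by at most $\delta$ preserves all signs and half of the margin. Take $\gamma$ to be this halved margin.

The $\delta$-ball around each element of $\mathcal K$ has probability at least a constant times $\delta^{n^2}$. So for some $k=\mathrm{poly}(u)$, with probability $1-o(1)$ each ball contains the matrices of at least $2L$ letters. On that event, choose uniformly an injection $\iota$ that sends each of the $2L$ letters of (ii) to a letter in the appropriate ball. Off that event, choose uniformly among all injections.

The letters of the random automaton are exchangeable. Hence the marginal law of $\iota$ is uniform over all injections, whatever $K$ is. The reduction can therefore draw $\iota$ itself and supply the examples $(\iota(x(z)),(-1)^{F(z)})$. Except with probability $o(1)$, these are correctly labeled examples, with margin $\gamma$, for an automaton with the required law. The learner succeeds with constant probability, and boosting applies. $\square$

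## C Proof of Theorem 5

*Proof of Lemma 6.* Work on the event of Lemma 11 for $A_a$. Let $\lambda=re^{i\theta}$, with $0<\theta<\pi$, be a leading eigenvalue. Let $u,v$ be right and left eigenvectors with $\|u\|=1$ and $v^*u=1$, so that $\|v\|\le n^4$. Define
$$U=[\operatorname{Re}u,\,-\operatorname{Im}u],\qquad V^\top x=2(\operatorname{Re}v^*x,\ \operatorname{Im}v^*x)^\top,\qquad R=R_\theta .$$
Then $UV^\top$ is the spectral projector for $\{\lambda,\bar\lambda\}$, and item 1 holds.

For item 2, it suffices that every other eigenvalue $\lambda'$ satisfy $|\lambda'|\le r(1-n^{-7})$. If one does not, multiply its diagonal block in a real Schur form by $r/|\lambda'|$. This moves $A_a$ by at most $2n^{-7}\|A_a\|_F$, to a zero of
$$\prod(\lambda_i\lambda_j-\lambda_{i'}\lambda_{j'}),$$
where the product is over ordered pairs of distinct multisets $\{i,j\},\{i',j'\}$. This expression is symmetric in the eigenvalues. It is therefore a nonzero homogeneous polynomial of degree $O(n^4)$ in the entries. Lemma 12 bounds the probability by $O(1/n)$.

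For item 3, let $T_0=n^{41}$ and $q_0=\lceil4\pi n^{16}\rceil$. By Dirichlet's theorem there is a reduced fraction $j/q$ with $q\le T_0$ and $|\theta/2\pi-j/q|\le1/(qT_0)$. If $q>q_0$, the first $q$ multiples of $\theta$ are $4\pi/q$-dense, and we are done.

Otherwise, add $rU(R_{2\pi j/q}-R)V^\top$ to $A_a$. This matrix has Frobenius norm $O(n^4/T_0)$, and the sum is a zero of
$$\prod_{t=1}^{q_0}\ \prod_{i\ne i'}(\lambda_i^t-\lambda_{i'}^t).$$
This is a nonzero homogeneous polynomial of degree $O(n^{34})$ in the entries. Since $\|A_a\|_F\ge1$, Lemma 12 again gives probability $O(1/n)$. $\square$

*Proof of Lemma 7.* Let $Q_0\in\mathbb R^{n\times4}$ have orthonormal columns whose span contains those of $Q_U$ and $Q_V$. It suffices to prove the analogous statement for the $4\times4$ matrices $\sqrt n\,Q_0^\top A_b^{\,j}Q_0$. Define mutually orthogonal blocks $Q_1,Q_2,\dots$ by
$$A_bQ_j=\sum_{i\le j}Q_iH_{ij}+Q_{j+1}T_j,\qquad H_{ij}=Q_i^\top A_bQ_j,$$
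where the last term is a polar decomposition.

Let $\mathcal E_j$ be the $\sigma$-field generated by $A_bQ_0,\dots,A_bQ_{j-1}$. It determines $Q_j$, which is orthogonal to all earlier blocks. So given $\mathcal E_j$, the entries of $A_bQ_j$ are independent $N(0,1/n)$. Put $\delta=\ln n/\sqrt n$. By Gaussian and chi-square tail bounds, with probability $1-n^{-\omega(1)}$ we have $\|H_{ij}\|\le\delta$ and $\|T_j-I\|\le\delta$ for all $i\le j<2\kappa$.

Write $A_b^{\,j}Q_0=\sum_{i\le j}Q_iC_{ij}$. The coefficients $C_{ij}$ are $\mathcal E_j$-measurable. Suppose the bounds above hold for all indices below $j$. In the basis $(Q_i)$, the first $j$ block columns of $A_b$ then differ from the block shift by $O(\kappa\delta)$ in norm. Hence $\|C_{jj}-I\|$ and all $\|C_{ij}\|$ with $i<j$ are $O(\kappa^2\delta)$. Now
$$\sqrt n\,Q_0^\top A_b^{\,j+1}Q_0=(\sqrt nH_{0j})\,C_{jj}+\sqrt n\sum_{i<j}H_{0i}C_{ij}.$$
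Given $\mathcal E_j$, the matrix $\sqrt nH_{0j}$ is standard Gaussian. The second term is then fixed, with norm $O(\sqrt n\kappa^3\delta^2)$. So the conditional law is within $O(\kappa^2\delta+\sqrt n\kappa^3\delta^2)$ of standard Gaussian in total variation.

All earlier members of the tuple are $\mathcal E_j$-measurable, so we may couple one step at a time. The total error is $O(\kappa^4\ln^2n/\sqrt n)=o(1)$. $\square$

*Proof of Lemma 8.* Assume first that $\|g\|\le2$.

*Initial approximation.* Write $H=O_1\Delta O_2$, with $O_1,O_2$ orthogonal and $\Delta=\mathrm{diag}(\|H\|,\|H\|^{-1})$. As $\phi$ varies, $O_2R_\phi O_1$ runs through all reflections. These include $Z$ and $X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Since $\|\Delta X\Delta\|=1$ and $\|\Delta Z\Delta\|=\|H\|^2$, the norm $\|HR_\phi H\|$ takes every value in $[1,\|H\|^2]$.

Every element of $SL_2(\mathbb R)$ of norm at most $\|H\|^2$ therefore has the form $R_{\phi_1}HR_{\phi_2}HR_{\phi_3}$. Apply this to $g$ if $\det g=1$. Otherwise apply it to $gH^{-1}$ and append $H$. Replacing the three rotations by powers of $R$ gives a word within $\varepsilon_0$ of $g$. Its length is at most $3T_0+3$ and its prefixes have norm at most $\Lambda^3$.

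Now suppose that every element of $\Gamma$ of norm at most $2$ can be approximated within $\epsilon\le\varepsilon_0$. All implied constants below are absolute.

*Inverses.* Let $v$ be a word with $\|v\|\le2$. Let $v'$ and $X'$ be words approximating $v^{-1}Z$ and $X$. Put
$$Z'=vv',\qquad W=Z'X',\qquad W'=X'Z' .$$
The matrices $W,W'$ have determinant one and a common trace $t=O(\epsilon)$. Since $ZX=-XZ$, also $W+W'=O(\epsilon)$. By the Cayley–Hamilton theorem,
$$W^2W'^2=(tW-I)(tW'-I)=I+O(\epsilon^2).$$
The word $W^2W'^2$ begins with $v$. The rest of it, which we call $v^-$, equals $v^{-1}+O(\epsilon^2)$.

*Refinement.* Let the word $g'$ approximate $g$ within $\epsilon$. Then $g'^{-1}g=I+e+O(\epsilon^2)$, where $e$ is traceless and $\|e\|=O(\epsilon)$. Each standard basis element of $\mathfrak{sl}_2$ is a multiple of a bracket of two basis elements. So $e=\sum_{i=1}^3[E_i,E_i']$ with traceless $E_i,E_i'$ of norm $O(\sqrt\epsilon)$.

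Let the words $u_i,v_i$ approximate $\exp E_i,\exp E_i'$ within $\epsilon$. The identity $uvu^{-1}v^{-1}=I+(uv-vu)u^{-1}v^{-1}$ gives
$$u_iv_iu_i^-v_i^-=I+[E_i,E_i']+O(\epsilon^{3/2}).$$
Hence $g'\prod_iu_iv_iu_i^-v_i^-$ is within $O(\epsilon^{3/2})$ of $g$. This is at most $\epsilon^{5/4}$ if $\varepsilon_0$ is small enough.

The new word consists of boundedly many words of the previous round, each of norm at most $3$. The length, running time and largest prefix norm thus grow by a constant factor per round, and $O(1+\log\log(2/\varepsilon))$ rounds suffice. In $\Gamma$, a bound on prefixes gives its square as a bound on subproducts.

For general $g$, the singular value decomposition expresses $g$ as a product of $O(1+\log\|g\|)$ factors of norm at most $2$, with all subproducts bounded by $\|g\|$. Approximate each factor and apply Lemma 10. $\square$

*Proof of Lemma 9.* For an invertible $2\times2$ matrix $g$, write $\bar g=g/|\det g|^{1/2}\in\Gamma$. Let $N$ be an integer, to be chosen at the end. Define
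$$X_j=V^\top A_b^{\,j}U=n^{-1/2}C_VG_jC_U,\qquad g_j=\bar X_jR^N .$$

*The good event.* With probability $1-o(1)$, Lemma 6 and all of the following hold.

- $\|(A_a/r)^t\|\le n^4$ for all $t$, and $\|A_b^{\,j}\|\le2n^4$ for all $j\le2\kappa$. This follows from Lemma 11.
- $\|\alpha\|,\|\beta\|\in[1/2,2]$ and $\|U^\top\alpha\|,\|V^\top\beta\|\ge n^{-6}$. Here we use that $V^\top U=I$ forces $\sigma_2(U)\ge1/(2n^4)$ and $\sigma_2(V)\ge1$.
- All singular values of all $G_j$ lie in $[1/n,n]$, by Lemma 7. Consequently $\|g_j\|\le2n^5$ and $|\det X_j|^{-1}\le\mathrm{poly}(n)$.
- Some $j_0\le\kappa$ has $\det g_{j_0}=-1$ and $\|g_{j_0}\|\ge2$.

To check the last item, let $G$ be standard Gaussian and let $G'$ be its matrix in the singular bases of $C_V$ and $C_U$. Then $\|\overline{C_VGC_U}\|^2\ge G_{11}'^2/|\det G'|$. This is at least $4$ with constant probability. Negating the second row of $G'$ preserves that ratio and flips the determinant. So each of $\kappa$ independent trials succeeds with constant probability, and Lemma 7 applies.

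Lemma 8 is now available with $H=g_{j_0}$, which is determined by $\omega$ and $N$. None of the polynomial bounds in the next two steps depends on $N$.

*A word in the plane.* Take the program for $\Phi(s,z)$ from Lemma 4. With $F=ZR_{\pi/4}$, we have $ZFZF=J$, $FZFZ=J^{-1}$ and $ZZFF=I$. Replace each factor $J^{\pm z_i}$ by the appropriate one of these products. For the hidden bits, use
$$J^{\pm s_i}=Z^{s_i}R_{\mp\pi/4}\,Z^{s_i}R_{\pm\pi/4},\qquad Z^{s_i}=\bar C_V^{-1}\;g_{\kappa+i}\;\big(\overline{Z^{s_i}G_{\kappa+i}}\,\bar C_UR^N\big)^{-1}.$$
The two matrices surrounding $g_{\kappa+i}$ are known from $\omega$. Finally, put rotations $E$ and $E'$ at the two ends, chosen so that
$$\alpha^\top UR^NE=\mu\,(1,0),\qquad E'V^\top\beta=\mu'\,(1,1)^\top,\qquad\mu,\mu'>0.$$

The result is a product of polynomial length that equals $EJ^{\Phi(s,z)}E'$ and has polynomially bounded subproducts. Each factor is a known matrix or one of the $g_{\kappa+i}$. Approximate each known matrix within $2^{-p}/\mathrm{poly}(n)$ by Lemma 8, always using the same word for the same matrix. By Lemma 10, we obtain a word $W(z)$ in $R,g_1,\dots,g_{2\kappa}$ with
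$$\big|\alpha^\top UR^NW(z)V^\top\beta-(-1)^{\Phi(s,z)}\mu\mu'\big|\le2^{-p-1}\mu\mu'. \tag{4}$$
Its length and its subproducts are polynomially bounded. The number of occurrences of each symbol does not depend on $z$.

*The string.* To form $x(z)$, start with $a^N$. Then read $W(z)$, writing $a$ for each $R$ and $b^ja^N$ for each $g_j$. Put
$$\hat A=A_a/r,\qquad \hat B_j=A_b^{\,j}/|\det X_j|^{1/2},\qquad \Pi=UR^NV^\top .$$
Then $A_{x(z)}$ is a scalar $\xi>0$ times a product of factors $\hat A$, $\hat B_j$ and $\hat A^N$. The scalar $\xi$ is known from $\omega$ and does not depend on $z$. Set $\nu=\xi\mu\mu'$.

Replace every factor $\hat A^N$ by $\Pi$. Since
$$V^\top\hat A=RV^\top,\qquad V^\top\hat B_j\Pi=g_jV^\top,$$
the product becomes exactly $UR^NW(z)V^\top$. By the same identities, each of its subproducts has the form
$$\hat A^t\cdot\hat B_j\cdot(UR^NW'V^\top)\cdot\hat B_{j'},$$
where $W'$ is a subproduct of $W(z)$ and any of the four pieces may be absent. All these subproducts are polynomially bounded.

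*Choice of $N$.* We have $\|\hat A^N-\Pi\|\le n^4(1-n^{-7})^N$. By Lemma 10, a polynomially large $N$ makes the effect of this replacement on $f(x(z))/\xi$ at most $2^{-p-1}\mu\mu'$. With (4), this proves the main estimate. The norm of $\alpha$ enters the construction only as a factor of $\mu$.

Lemma 10 also bounds the subproducts before the replacement. Split $\hat A^N$ and $\hat B_j$ into single letters, attaching the scalar of $\hat B_j$ to its first letter. This costs only another polynomial factor, by the bounds on powers in the good event. A further application of Lemma 10, together with $\mu\mu'\ge n^{-12}/2$, gives the statement about perturbed weights.

All computations need only polynomially many bits, because every gap and singular value that we divide by is at least $1/\mathrm{poly}(n)$. The projector $UV^\top$ is obtained by powering. We fix the phase of $u$ by making its first coordinate positive. By rotational invariance, that coordinate exceeds $1/n$ with probability $1-o(1)$. $\square$

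*Proof of Theorem 5.* Let $F=\mathcal U(K,\cdot)$ be an unknown formula, with examples drawn from an arbitrary distribution. Choose $n$ polynomial in the size bound on $F$ and large enough that $\kappa\ge|K|$. Pad $K$ to length $\kappa$.

The reduction draws $\alpha,\beta,A_a$ from the Gaussian law. It completes $\omega$ using independent standard Gaussian matrices in place of the $G_j$. It draws a uniform $t\in\{0,1\}^\kappa$ and runs the algorithm of Lemma 9, with precision $p(n)+n$, on
$$\Phi(y,z)=\mathcal U(y\oplus t,z).$$
Each example $(z,F(z))$ is converted to the string $x(z)$, labeled with $(-1)^{F(z)}\nu$ rounded to $p(n)$ significant bits. The reduction passes these examples to the learner and composes the resulting hypothesis with $z\mapsto x(z)$. It aborts if any step exceeds its polynomial time bound.

For the analysis, put $s=K\oplus t$. This string is uniform and independent of $\omega$. Multiplication by $Z$ preserves the Gaussian law and flips the determinant. Hence, by Lemma 7, the pair $(\omega,s)$ can be coupled with a Gaussian WFA so that, with probability $1-o(1)$, it equals the public part and the hidden bits of that WFA. Since $\Phi(s,z)=F(z)$, Lemma 9 gives, with probability $1-o(1)$,
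$$\big|f(x(z))-(-1)^{F(z)}\nu\big|\le2^{-p(n)-n}\nu\qquad\text{for all }z .$$

The simulated labels are therefore exactly the rounded true labels, unless $\nu$ is within relative distance $2^{-p(n)-n}$ of a rounding boundary. Condition on $t$ and on all of $\omega$ except $\|\alpha\|$. Then $\nu$ is a fixed multiple of $\|\alpha\|$, whose density is $O(\sqrt n)$. As $\|\alpha\|$ ranges over $[1/2,2]$, the number $\nu$ crosses $O(2^{p(n)})$ boundaries. This exception thus has probability $o(1)$.

With probability at least $\pi_0-o(1)$, the learner therefore receives independent, correctly rounded examples of an automaton on which it succeeds. The reduction then weakly predicts $F$ with constant probability, for every formula $F$ and every distribution of $z$. Boosting completes the proof. $\square$
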